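# Using Instability to Remove Measurement Noise: Local Minimax Rates for Learning Nonlinear Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the solution operator of $\dot x=f(x,u)$, with $d$ states and $p$ inputs, can be learned from $N$ state measurements with Gaussian noise. The dynamics are deterministic, and the learner chooses inputs and measurement times adaptively. The field $f$ ranges over a $C^s$ ball, with integer $s>\max(d-1,1+d/p)$, inside a small fixed $C^1$ neighborhood of a known smooth model. That model must be controllable to and from a stable, linearly controllable equilibrium, and must be able to stretch every perturbation. The damped pendulum is an example.

If the system can be restarted at exact states, experiments of duration $O(\log N)$ give the minimax error $N^{-s/(d+p)}$ up to logarithms. This is the rate of interpolation from exact values of $f$. From a single trajectory, the same rate holds modulo a change of state coordinates, and only those coordinates remain limited by noise. For $2s\ge d+p$, the single-trajectory minimax error of the solution operator has the exact order $(\log N/N)^{(s+1)/(2s+2+d)}$, whose exponent does not involve $p$. Experiments of bounded duration are polynomially worse, and so are contracting systems.

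## 1. Introduction

A learned model of a control system is usually run recursively, and its one-step error may then grow exponentially with the horizon. Accurate local models are therefore valuable, while measurements of a physical system are noisy and limited in number.

Lin, Moya and Zhang (2022), following Qin et al. (2021), train a DeepONet (Lu et al., 2021) on many short experiments and iterate it to predict long responses. Their error bound takes the accuracy of the learned local operator as given. It leaves open what accuracy $N$ measurements can deliver, and whether short experiments are the right way to spend them.

One line of work treats such questions by nonparametric statistics. For an autonomous $C^s$ field in dimension $d$, Schötz (2024) obtains the rate $N^{-s/(2s+2+d)}$, and Schötz and Siebel (2024) prove lower bounds of that order. Treating a constant input as an extra state gives $N^{-s/(2s+2+d+p)}$ for control systems. Related bounds appear in Ziemann et al. (2022), Henneuse (2025), and Pan and Bölcskei (2026). Even direct noisy values of $f$ give only $N^{-s/(2s+d+p)}$ (Stone, 1982), and adaptive sampling does not improve that exponent (Castro et al., 2005).

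A second line concerns finitely many parameters. Mania et al. (2020) design inputs for nonlinear identification, and Boullé et al. (2026) characterize identification from one experiment. Instability is known to sharpen parameter estimates in explosive and chaotic models (Anderson, 1959; Berliner, 1991). The closest idea to ours comes from quantum gate set tomography (Nielsen et al., 2021), where repeated gate sequences amplify errors except those due to a change of basis. We are not aware of a counterpart for an unknown function. The difficulty is that the dynamics used to amplify an error are themselves unknown.

This paper has two objectives.

1. *Optimal accuracy:* find the minimax error of the learned solution operator when the experiments can be designed.
2. *The role of noise:* determine which part of a control system is limited by measurement noise, and whether that part accumulates in recursive prediction.

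Our setting, made precise in Section 2, is deterministic dynamics with Gaussian measurement noise. The field is $C^s$, with integer $s>\max(d-1,1+d/p)$, and is $C^1$-close to a known model satisfying the stability, controllability and stretching conditions (A1)–(A3). Our contributions are as follows.

1. We show that the unknown system can serve as its own measuring instrument. Polylogarithmically many noisy measurements locate a state to any polynomial precision, in coordinates defined by inputs.
2. We obtain the following minimax rates. They are exact apart from logarithmic factors on $N^{-s/(d+p)}$.

| Target | Exact restarts, duration $O(\log N)$ | One trajectory |
|---|---|---|
| Field modulo coordinates | $N^{-\frac s{d+p}}$ | $N^{-\frac s{d+p}}$ |
| Solution operator | $N^{-\frac s{d+p}}$ | $N^{-\frac s{d+p}}+\left(\frac{\log N}N\right)^{\frac{s+1}{2s+2+d}}$ |
| Vector field | $N^{-\frac s{d+p}}$ | $N^{-\frac s{d+p}}+\left(\frac{\log N}N\right)^{\frac{s}{2s+2+d}}$ |

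3. For predictions that start at rest and stay in the learned region, we prove a cumulative error bound whose noise-limited term does not grow with time.
4. We prove that every method based on experiments of bounded duration has a polynomially larger minimax operator error. The same holds for contracting systems.

Section 2 formulates the problem. Section 3 constructs the measurement scheme, and Section 4 bounds the error of the learned model. Section 5 proves the lower bounds and states the main theorem. Section 6 treats the pendulum, and Sections 7 and 8 discuss the results and conclude.

## 2. Problem Formulation

Consider
$$\dot x(t)=f(x(t),u(t)),\qquad x(t)\in\mathbb R^d,\quad u(t)\in\mathcal U=[-1,1]^p,\quad d,p\ge1. \tag{1}$$

*Solution operator.* A *program* $\mathsf v$ is a measurable input on a finite time interval. We write $\mathsf{vw}$ for $\mathsf v$ followed by $\mathsf w$. The solution operator $\mathcal F_f^{\mathsf v}(x)$ is the final state of (1) when $\mathsf v$ is applied from $x$.

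*Assumptions.* The learner knows a nominal field $f_0\in C^\infty$, bounded together with each of its derivatives. Let $\mathcal X$ be compact, with a point $x_\star$ in its interior. A *loop* is a program $\mathsf v$ with $\mathcal F^{\mathsf v}_{f_0}(x_\star)=x_\star$, and its *matrix* is $D\mathcal F^{\mathsf v}_{f_0}(x_\star)$. We assume the following about $f_0$.

- **(A1)** $f_0(x_\star,u_\star)=0$ for some $u_\star\in\operatorname{int}\mathcal U$. At this point $\partial_xf_0$ is Hurwitz and the pair $(\partial_xf_0,\partial_uf_0)$ is controllable.
- **(A2)** Every point of $\mathcal X$ can be reached from $x_\star$ and steered back to $x_\star$.
- **(A3)** For every $\xi\ne0$, some loop matrix $B$ satisfies $|B\xi|>|\xi|$.

The unknown field belongs to
$$\mathcal C=\{f:\ \|f-f_0\|_{C^s}\le L,\ \ \|f-f_0\|_{C^1}\le\eta\},$$
where $L>0$ is arbitrary and $s$ is an integer with
$$s>\max(d-1,\ 1+d/p). \tag{2}$$
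In particular $s\ge2$. The number $\eta>0$ is fixed, and small enough in terms of $f_0$ and $\mathcal X$. Let $\Lambda\ge1$ be a common Lipschitz constant for $\mathcal C$.

### 2.1 Learning the Solution Operator

*Data.* A measurement is the current state plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. The learner takes at most $N$ measurements, and each decision may depend on earlier ones and on a random seed. We consider two settings.

- *Restarts.* Each experiment starts exactly at a chosen point within distance one of $\mathcal X$. It runs a chosen program of duration at most $H$ and measures the final state.
- *One trajectory.* The system starts at $x_\star$ and is never restarted. The learner chooses the input and the measurement times $0\le t_1\le\dots\le t_N\le N$. Equal times are allowed.

*Errors.* For an estimate $\hat f\in\mathcal C$, define
$$\begin{aligned}
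E_{\rm op}&=\sup_{x,\mathsf v}\big|\mathcal F^{\mathsf v}_{\hat f}(x)-\mathcal F^{\mathsf v}_f(x)\big|,\qquad E_{\rm vf}=\sup_{\mathcal X\times\mathcal U}|\hat f-f|,\\
E_{\rm conj}&=\inf_{\|\psi-\mathrm{id}\|_{C^1}\le1/2}\ \sup_{\mathcal X\times\mathcal U}\big|\hat f(\psi(x),u)-D\psi(x)f(x,u)\big|.
\end{aligned}$$
The first supremum covers all initial states and programs of duration at most one whose true trajectory stays in $\mathcal X$. The maps $\psi$ are diffeomorphisms of $\mathbb R^d$, so $E_{\rm conj}$ is the error modulo a change of coordinates.

Let $R^{\rm re}_\bullet(N,H)$ and $R^{\rm one}_\bullet(N)$ denote $\inf\sup_{f\in\mathcal C}\mathbb E\,E_\bullet$ in the two settings, with the infimum over all learners. Constants $C,c>0$ may depend on $f_0,\mathcal X,s,L,\eta,\sigma$. Throughout, $N$ is sufficiently large.

## 3. The Amplified Measurement Scheme

The scheme compares an unknown state with a state produced by a known program. It applies the same unstable input to both, so that their difference becomes visible.

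In Sections 3.1 and 3.2, the constants in $O(\cdot)$ depend only on $f_0$ and $\mathcal X$. We use standard dependence results for ODEs. For the finitely many smooth families of programs below, the endpoint map of $f$ is bounded in $C^s$ and is $O(\eta)$-close in $C^1$ to that of $f_0$. This holds jointly in the initial state and the parameters, on bounded sets.

### 3.1 Coordinates Defined by Inputs

By (A1), each $f\in\mathcal C$ has a *rest state* $x_f=x_\star+O(\eta)$ with $f(x_f,u_\star)=0$. A quadratic Lyapunov function gives a fixed ellipsoid $B_0$ around $x_\star$ on which the input $u_\star$ attracts all points to $x_f$ at a uniform exponential rate.

Also by (A1), there are bounded functions $v_1,\dots,v_d$ on $[0,1]$ such that the programs $\mathsf k_\vartheta=u_\star+\sum_l\vartheta_lv_l$ make $\vartheta\mapsto\mathcal F_{f_0}^{\mathsf k_\vartheta}(x_\star)$ a local diffeomorphism at $0$.

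We use endpoint maps as charts, as is customary in geometric control (Krener, 1974). Put $Q=[-1,1]^d$.

**Lemma 3.1.** There are finitely many families of programs $\mathsf c_{\alpha,\theta}$, $\theta\in4Q$, and programs $\mathsf r_\alpha$, with the following properties. Write
$$\chi_\alpha(\theta)=\mathcal F_f^{\mathsf c_{\alpha,\theta}}(x_f),$$
and write $\chi_\alpha^0$ for this map when $f=f_0$. Uniformly in $f\in\mathcal C$:

1. $\chi_\alpha$ is bi-Lipschitz on $4Q$, both $\chi_\alpha$ and $\partial_{\theta_1}\chi_\alpha$ are bounded in $C^s$, and $\|\chi_\alpha-\chi^0_\alpha\|_{C^1}=O(\eta)$.
2. The sets $V_\alpha=\chi^0_\alpha(\operatorname{int}Q)$ cover $\mathcal X$ and lie within distance one of it. Moreover, $x_\star\in V_0$ and $\chi^0_\alpha(\frac32Q)\subset\chi_\alpha(2Q)$.
3. The program $\mathsf r_\alpha$ carries $\chi_\alpha(4Q)$ into $B_0$.

*Proof.* We first work with $f_0$. Fix $x\in\mathcal X$ and a program $\mathsf v$ leading from $x_\star$ to $x$. The endpoints of $\mathsf k_\vartheta\mathsf v$ parametrize a neighborhood of $x$. There is $u_x$ with $f_0(x,u_x)\ne0$, by (A2) if $x\ne x_\star$ and by (A1) otherwise. For small $t_0>0$, the point that $u_x$ carries to $x$ in time $t_0$ lies in this neighborhood. Let $\vartheta_0$ be its parameter.

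Now follow $\mathsf k_\vartheta\mathsf v$ by the input $u_x$ for time $t$. At $(t_0,\vartheta_0)$, the endpoint has an invertible $\vartheta$-derivative and a nonzero $t$-derivative. Freezing a suitable coordinate of $\vartheta$ therefore leaves a local diffeomorphism. Translate and rescale its variables to $4Q$, with $\theta_1$ corresponding to $t$. Take the chart so small that it is bi-Lipschitz, has diameter below one, and is carried into $\operatorname{int}B_0$ by a return program from (A2).

Choose a finite subcover that includes the chart at $x_\star$. The bi-Lipschitz property and the inclusions persist under small $C^1$ perturbations. Finally, $\partial_{\theta_1}\chi_\alpha$ is a constant multiple of $f(\chi_\alpha,u_x)$, so it is bounded in $C^s$. ∎

### 3.2 Amplifying a Perturbation

We keep the state near an unstable loop by small corrections, as in Ott et al. (1990). To find enough unstable loops we use the theorem of Berger and Wang (1992). It states that, for a finite set of square matrices,
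$$\lim_n\max\|P\|^{1/n}=\limsup_n\max\varrho(P)^{1/n},$$
where $P$ ranges over products of length $n$ and $\varrho$ is the spectral radius.

**Lemma 3.2.** There are $m\in\mathbb N$, $\lambda>1$ and $0<\epsilon_1<r$ with $B(x_\star,2r)\subset V_0$. There are also programs $\mathsf a_{\alpha,i}$ and $\mathsf b_{i,y}$ of bounded duration, for $i\le m$ and $y\in B(x_\star,2r)$, such that the following hold for all $f\in\mathcal C$.

1. $\mathsf a_{\alpha,i}$ carries $\chi_\alpha(4Q)$ into $B(x_\star,r)$.
2. If $x\in B(x_\star,r)$ and $|y-x|\le\epsilon_1$, then $\mathsf b_{i,y}$ carries $x$ into $B(x_\star,r)$.
3. Fix $x\in\chi_\alpha(4Q)$. For each $i$, let $\mathsf w_i=\mathsf a_{\alpha,i}\mathsf b_{i,y_{i1}}\cdots\mathsf b_{i,y_{ik}}$. Suppose that, along the trajectory from $x$, each $y_{ij}$ is within $\epsilon_1$ of the state at which $\mathsf b_{i,y_{ij}}$ begins. Then
$$\max_i\big|D\mathcal F_f^{\mathsf w_i}(x)\xi\big|\ge c\lambda^k|\xi|\qquad\text{for all }\xi. \tag{3}$$

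*Proof.* By (A3) and compactness of the sphere, finitely many loops suffice to stretch every vector by a fixed factor larger than one. Concatenating them gives any factor. Hence there is a finite set $\Sigma$ of loops, each ending with $\mathsf k_0$, whose matrices satisfy $\max_B|B\xi|\ge2|\xi|$ for all $\xi$.

Fix $\xi\ne0$. Let $W$ be the span of the vectors $P\xi$, where $P$ runs over products of these matrices, including the identity. The subspace $W$ is invariant, and for every $n$ some product of length $n$ has norm at least $2^n$ on it. By the Berger–Wang theorem, some product $B$ has $\varrho(B|_W)>1$.

Split $\mathbb R^d=E_+\oplus E_-$ according to the eigenvalues of $B$ of modulus greater than one and at most one. Since $W\not\subset E_-$, some product $P$ has $P\xi\notin E_-$. Choose norms on $E_\pm$ and numbers $1<\lambda_-<\lambda<\lambda_+$ such that $B$ expands $E_+$ by at least $\lambda_+$ and $E_-$ by at most $\lambda_-$. The Lipschitz function $\nu(z)=|z_+|-|z_-|$ satisfies
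$$\nu(Bz)\ge\lambda\nu(z)+(\lambda_+-\lambda)|z_+|+(\lambda-\lambda_-)|z_-|.$$
Thus $\nu(\tilde Bz)\ge\lambda\nu(z)$ for all $z$ whenever $\tilde B$ is close to $B$. Replacing $P$ by $B^nP$ with $n$ large gives $\nu(P\xi)>0$.

By compactness, we obtain finitely many triples $(P_i,B_i,\nu_i)$ and a common $\lambda>1$ such that
$$\max_i\nu_i(\tilde P_i\xi)\ge c|\xi|,\qquad \nu_i(\tilde B_iz)\ge\lambda\nu_i(z)\ \text{ whenever }\nu_i(z)\ge0. \tag{4}$$
Here $\tilde P_i,\tilde B_i$ are any matrices in fixed neighborhoods of $P_i,B_i$. Let $\mathsf p_i,\mathsf b_i$ be the corresponding loops.

Define $\mathsf b_{i,y}$ by replacing the final $\mathsf k_0$ in $\mathsf b_i$ with $\mathsf k_{\vartheta(y)}$. The implicit function theorem gives $\vartheta(y)=O(|y-x_\star|)$ such that the nominal system is carried from $y$ to $x_\star$. For $x,y$ as in item 2, the true endpoint is $x_\star+O(\epsilon_1+\eta)$ and the true Jacobian is $B_i+O(r+\eta)$. Choose $r$ small, and then $\epsilon_1$ and $\eta$ small. This proves item 2 and places the Jacobian in the neighborhood required by (4).

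Let $\mathsf a_{\alpha,i}$ consist of $\mathsf r_\alpha$, a fixed long wait with input $u_\star$, and $\mathsf p_i$. For a long enough wait and small enough $\eta$, item 1 holds and the Jacobian of the last part is close to $P_i$. The Jacobian of the first two parts does not depend on $i$ and has a bounded inverse. Iterating (4) proves (3). ∎

### 3.3 From Crude Readings to Precise Coordinates

A *preparation* is a program together with its starting point. That point is $x_f$, unless a restart at another state is specified. A preparation is *located in chart $\alpha$* if its endpoint equals $\chi_\alpha(\theta^*)$ for some $\theta^*\in3Q$. A *reading* is any point within $\epsilon_2$ of the endpoint, where $\epsilon_2\le\epsilon_1$ is a small constant.

We seek a procedure $\mathrm{Loc}_\epsilon$ that takes $\alpha$ and a preparation located in chart $\alpha$, and returns a point of $3Q$ within $\epsilon$ of $\theta^*$. Algorithm 1 improves any such procedure. It measures the unknown gain of the amplifying programs and then takes a Newton step.

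> **Algorithm 1: Refining the precision**
>
> **Require:** $\mathrm{Loc}_\epsilon$, and a preparation $\mathsf v$ located in chart $\alpha$.
>
> 1. Set $\theta_0=\mathrm{Loc}_\epsilon(\alpha,\mathsf v)$ and $k=\lfloor c_0\log(1/\epsilon)\rfloor$.
> 2. For each $i\le m$, build $\mathsf w_i$ as in Lemma 3.2. Take $y_{ij}$ to be a reading of $\mathsf c_{\alpha,\theta_0}\mathsf a_{\alpha,i}\mathsf b_{i,y_{i1}}\cdots\mathsf b_{i,y_{i,j-1}}$.
> 3. Apply $\mathrm{Loc}_\epsilon(0,\cdot)$ to $\mathsf c_{\alpha,\theta_0}\mathsf w_i$, to $\mathsf c_{\alpha,\theta_0+\sqrt\epsilon\,e_l}\mathsf w_i$ for $l=1,\dots,d$, and to $\mathsf{vw}_i$. Stack the results over $i$ to obtain $G_0,G_1,\dots,G_d,G_*\in\mathbb R^{md}$.
> 4. Let $\hat A$ have columns $(G_l-G_0)/\sqrt\epsilon$, and let $\hat A^+$ be its pseudoinverse.
>
> **Return:** the projection onto $3Q$ of $\theta_0+\hat A^+(G_*-G_0)$.

**Lemma 3.3.** Fix $A>0$. For a located preparation of bounded duration, $\theta^*$ can be found within $N^{-A}$ from at most $(\log N)^C$ readings. Every preparation that is read is located in a known chart and has duration at most $C\log N$.

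*Proof.* The first two derivatives of a transition map of duration $t$ are at most $Ce^{Ct}$. Choose $c_0$ so small that the first two derivatives of $\mathcal F_f^{\mathsf w_i}\circ\chi_\alpha$ are at most $C\epsilon^{-1/8}$.

Suppose $\epsilon\le\epsilon_0$, a small constant. Lemma 3.2 shows that the preparations in step 2 end in $B(x_\star,r)$. It also gives
$$\mathcal F_f^{\mathsf w_i}(\chi_\alpha(\theta))\in B(x_\star,r+C\epsilon^{3/8})\subset V_0\qquad\text{for }|\theta-\theta_0|\le\sqrt\epsilon.$$
This ball of parameters contains $\theta^*$, so all calls in step 3 are legitimate. On it, define
$$G(\theta)=\big(\chi_0^{-1}\circ\mathcal F_f^{\mathsf w_i}\circ\chi_\alpha(\theta)\big)_{i\le m}.$$
Then $|D^2G|\le C\epsilon^{-1/4}$. By (3), the smallest singular value of $DG(\theta_0)$ is at least $c\lambda^k$.

Step 3 evaluates $G$ at $\theta_0$, at $\theta_0+\sqrt\epsilon\,e_l$, and at $\theta^*$, with errors $O(\epsilon)$. Taylor's formula and $|\theta^*-\theta_0|\le\epsilon$ give
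$$\hat A=DG(\theta_0)+O(\epsilon^{1/4}),\qquad G_*-G_0=\hat A(\theta^*-\theta_0)+O(\epsilon).$$
Hence $\hat A$ has full column rank and $\|\hat A^+\|\le C\lambda^{-k}$. The returned point has error at most $C\epsilon\lambda^{-k}\le\epsilon^{1+\gamma}$, where $\gamma=\frac12c_0\log\lambda$ and $\epsilon_0$ is small enough. Thus Algorithm 1 implements $\mathrm{Loc}_{\epsilon^{1+\gamma}}$, whatever the duration of $\mathsf v$.

To implement $\mathrm{Loc}_{\epsilon_0}$, read $\mathsf v$, read $\mathsf c_{\alpha,\theta}$ for $\theta$ in a fixed fine grid of $3Q$, and return the best match. Since $\chi_\alpha$ is bi-Lipschitz, this works when $\epsilon_2$ is small.

After $j$ levels the precision is $\epsilon_0^{(1+\gamma)^j}$, so $O(\log\log N)$ levels suffice. Each call makes $1+m(d+2)$ calls to the preceding level and takes $O(\log N)$ further readings. The total is at most $(\log N)^C$. Each level adds $O(\log(1/\epsilon))$ to the duration, and these additions form a geometric sum of size $O(\log N)$. ∎

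*Implementation.* Consider a preparation from $x_f$ of duration $O(\log N)$, located in chart $\alpha$. From any state in $B_0$, hold $u_\star$ for time $C\log N$ and then run the program. For large $C$, the resulting state is within $N^{-1}$ of the ideal endpoint, and in particular lies in $\chi_\alpha(4Q)$. Measure it repeatedly, and then apply $\mathsf r_\alpha$ to return to $B_0$. With restarts, each measurement is a separate experiment.

The average of $C\log N$ measurements is a reading, except with conditional probability at most $N^{-s-1}$. A reading therefore costs $O(\log N)$ measurements and, on one trajectory, $O(\log N)$ time.

## 4. Error Bound for the Learned Solution Operator

In chart $\alpha$, system (1) becomes $\dot\theta=g_\alpha(\theta,u)$, where
$$g_\alpha(\theta,u)=D\chi_\alpha(\theta)^{-1}f(\chi_\alpha(\theta),u).$$
This field is only $C^{s-1}$, but $\partial_ug_\alpha$ is also $C^{s-1}$. Similarly, $\chi_\alpha$ has one extra derivative in $\theta_1$. A sparse grid of Smolyak's (1963) type exploits both facts.

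We write $I_h$ for tensor-product piecewise polynomial interpolation of degree $s$, with mesh comparable to $h$, on a cube. It is bounded in the supremum norm by a constant times the largest nodal value. Its error is at most $Ch^k$ times the size of the derivatives of order $k$, for $1\le k\le s+1$. Its derivative estimates give
$$\|F\|_{C^1}\le C\Big(h^{s-1}\|F\|_{C^s}+h^{-1}\max_{\rm nodes}|F|\Big). \tag{5}$$

**Lemma 4.1.** Let $y,z$ range over cubes of dimensions $d_1\ge0$ and $d_2\ge1$. Let $1\le k\le s$ and $kd_2>d_1$. For each $\delta=2^{-J}$ there are a finite set $S$ of points and weights $w:S\to(0,1]$ with
$$\sum_Sw^{-2}\le C\delta^{-d_1-d_2} \tag{6}$$
and the following property. If $\|F\|_{C^k}+\|\partial_zF\|_{C^k}\le M$ and $|F|\le Mw\delta^{k+1}$ on $S$, then $\|F\|_\infty\le CM\delta^{k+1}$.

*Proof.* Interpolate in $z$, and put $\Delta_0=I^z_1$ and $\Delta_j=I^z_{2^{-j}}-I^z_{2^{1-j}}$. Then
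$$\Big\|F-\sum_{j=0}^J\Delta_jF\Big\|_\infty\le CM\delta^{k+1}.$$
The $y$-derivatives of $F$ of order $k$ are Lipschitz in $z$. Those of $\Delta_jF$ are therefore at most $CM2^{-j}$.

For a small $\mu>0$, set
$$w_j=2^{-\mu(J-j)},\qquad h_j=\delta\,2^{-(1+\mu)(J-j)/k},$$
so that $2^{-j}h_j^k=w_j\delta^{k+1}$. Let $S_j$ be the set of nodes used by $I^y_{h_j}\Delta_j$. Let $S=\bigcup_jS_j$, and give each node the smallest $w_j$ of a level containing it. Both $I^y_{h_j}\Delta_jF$ and $\Delta_jF-I^y_{h_j}\Delta_jF$ are at most $CMw_j\delta^{k+1}$. Summing over $j$ proves the estimate. Finally,
$$|S_j|\,w_j^{-2}\le C\delta^{-d_1-d_2}\,2^{-(J-j)\left(d_2-(1+\mu)d_1/k-2\mu\right)},$$
which sums to (6) when $\mu$ is small. ∎

Note that (6) implies $|S|\le C\delta^{-d_1-d_2}$ and $w\ge c\delta^{(d_1+d_2)/2}$.

For each pair of charts, fix a finite union $W_{\alpha\beta}\subset2Q$ of small cubes that is a thin neighborhood of $(\chi^0_\alpha)^{-1}(\overline V_\alpha\cap\overline V_\beta)$. For small $\eta$ and every $f\in\mathcal C$, it contains $\chi_\alpha^{-1}(V_\alpha\cap V_\beta)$, and the transition map $T_{\alpha\beta}=\chi_\beta^{-1}\circ\chi_\alpha$ sends it into $2Q$.

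For a large constant $K$, put
$$\varepsilon_N=\Big(\frac{(\log N)^K}N\Big)^{\frac s{d+p}},\qquad \rho_N=\Big(\frac{\log N}N\Big)^{\frac{s+1}{2s+2+d}}.$$
Choose dyadic $\delta,\delta_1$ with $\delta^s\asymp\varepsilon_N$ and $\delta_1^{s+1}\asymp\rho_N$, and set $h=\delta^{s/(s-1)}$.

> **Algorithm 2: Learning the system**
>
> 1. Using Lemma 3.3, find the following with tolerance $N^{-s}$:
>    - $g_\alpha$ on the set of Lemma 4.1 in $2Q\times\mathcal U$, with $y=\theta$, $z=u$, $k=s-1$ and scale $\delta$;
>    - $T_{\alpha\beta}$ at the nodes of $I_h$ on each cube of $W_{\alpha\beta}$;
>    - $\chi_0^{-1}(x_f)$.
> 2. *With restarts:* using Lemma 3.3, find $\chi_\alpha^{-1}\circ\chi^0_\alpha$ at the nodes of $I_h$ in $Q$, with tolerance $N^{-s}$.
> 3. *On one trajectory:* by direct averaging, find $\chi_\alpha$ on the set of Lemma 4.1 in $2Q$, with $z=\theta_1$, $k=s$ and scale $\delta_1$. The tolerance is $w\delta_1^{s+1}$.
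>
> **Return:** an $\hat f\in\mathcal C$ whose corresponding quantities match the recorded values within twice the tolerances.

Condition (2) permits both uses of Lemma 4.1. For measurability, choose the first suitable $\hat f$ in a countable $C^1_{\rm loc}$-dense subset of $\mathcal C$. If an instruction is undefined or would exceed a budget, stop and return $f_0$.

**Lemma 4.2.** With probability at least $1-N^{-s}$, Algorithm 2 finishes within its budgets, with $H\le C\log N$ in the restart setting. On this event there is a map $\psi$ with $\|\psi-\mathrm{id}\|_{C^1}\le1/2$ such that, on a fixed neighborhood of $\mathcal X$ and for all $u\in\mathcal U$,
$$|\hat f(\psi(x),u)-D\psi(x)f(x,u)|\le C\varepsilon_N,\qquad|\psi(x_f)-x_{\hat f}|\le C\varepsilon_N. \tag{7}$$
With restarts, $\|\psi-\mathrm{id}\|_{C^1}\le C\varepsilon_N$. On one trajectory, $\|\psi-\mathrm{id}\|_\infty\le C\rho_N$.

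*Proof.* *Cost.* To find $g_\alpha(\theta,u)$, follow $\mathsf c_{\alpha,\theta}$ by the input $u$ for time $N^{-s-1}$. Locate the endpoint within $N^{-2s-2}$ and take a difference quotient. Its error is $O(N^{-s-1})$. The other quantities in steps 1 and 2 are themselves coordinates of located preparations.

By (2), $h^{-d}\le\delta^{-d-p}$. Steps 1 and 2 thus use Lemma 3.3 at most $C\delta^{-d-p}$ times. For large $K$, they need at most $N/2$ measurements and $N/2$ units of time.

In step 3, a node needs $Cw^{-2}\delta_1^{-2s-2}\log N$ measurements for failure probability $N^{-s-1}$. The preparation error $N^{-1}$ is negligible because $w\delta_1^{s+1}\ge cN^{-1/2}$. By (6), the total is at most $C\delta_1^{-2s-2-d}\log N$. This is at most $N/2$ when the constant in $\delta_1$ is large. The time used is $O(\delta_1^{-d}\log N)=o(N)$. There are at most $N$ averages, so all are accurate with probability at least $1-N^{-s}$.

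*Construction of $\psi$.* On this event, $f$ itself matches the records within the tolerances, so $\hat f$ exists. Mark its charts and related quantities with hats. Since $\delta\ge N^{-1/(d+p)}$, the tolerance $N^{-s}$ is at most $h^s$ and at most $Cw\delta^s$. Lemma 4.1 and (5) give
$$\|\hat g_\alpha-g_\alpha\|_{L^\infty(2Q\times\mathcal U)}+\|\hat T_{\alpha\beta}-T_{\alpha\beta}\|_{C^1(W_{\alpha\beta})}\le C\delta^s. \tag{8}$$

On $V_\alpha$, put $\psi_\alpha=\hat\chi_\alpha\circ\chi_\alpha^{-1}$. This map is $O(\eta)$-close to the identity in $C^1$. At $x=\chi_\alpha(\theta)$,
$$\hat f(\psi_\alpha(x),u)-D\psi_\alpha(x)f(x,u)=D\hat\chi_\alpha(\theta)\,(\hat g_\alpha-g_\alpha)(\theta,u). \tag{9}$$
On an overlap, $\psi_\alpha\circ\chi_\alpha=\hat\chi_\beta\circ\hat T_{\alpha\beta}$ and $\psi_\beta\circ\chi_\alpha=\hat\chi_\beta\circ T_{\alpha\beta}$. By (8), $\psi_\alpha-\psi_\beta$ is $O(\delta^s)$ in $C^1$ there.

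Fix $\pi_\alpha\in C_c^\infty(V_\alpha)$ with $\sum\pi_\alpha=1$ near $\mathcal X$, and set
$$\psi=\mathrm{id}+\sum_\alpha\pi_\alpha(\psi_\alpha-\mathrm{id}).$$
Then $\|\psi-\mathrm{id}\|_{C^1}\le1/2$ for small $\eta$. On $V_\beta$ near $\mathcal X$, the difference $\psi-\psi_\beta=\sum_\alpha\pi_\alpha(\psi_\alpha-\psi_\beta)$ is $O(\delta^s)$ in $C^1$. Together with (8) and (9), this proves the first bound in (7). The second follows because $\hat\chi_0^{-1}(x_{\hat f})$ and $\chi_0^{-1}(x_f)$ differ by at most $3N^{-s}$.

With restarts, step 2 and (5) show that $\chi_\alpha^{-1}-\hat\chi_\alpha^{-1}$ is $O(\delta^s)$ in $C^1(V_\alpha)$. The same then holds for $\psi_\alpha-\mathrm{id}$. On one trajectory, step 3 and Lemma 4.1 give $|\hat\chi_\alpha-\chi_\alpha|\le C\delta_1^{s+1}$ on $2Q$, so $|\psi_\alpha-\mathrm{id}|\le C\rho_N$. ∎

We can now bound the error of the learned model.

**Theorem 4.3.** Assume (A1)–(A3) and (2), and let $\eta$ be small. For every $f\in\mathcal C$, Algorithm 2 satisfies the following with probability at least $1-N^{-s}$.

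1. With restarts, $E_{\rm op}+E_{\rm vf}+E_{\rm conj}\le C\varepsilon_N$.
2. On one trajectory,
$$E_{\rm conj}\le C\varepsilon_N,\qquad E_{\rm op}\le C(\rho_N+\varepsilon_N),\qquad E_{\rm vf}\le C\big(\rho_N^{s/(s+1)}+\varepsilon_N\big).$$
3. For the model learned from one trajectory, let $x$ and $\hat x$ be the responses of $f$ and $\hat f$ to any common input, each starting at its own rest state. As long as $x$ stays in $\mathcal X$,
$$|\hat x(t)-x(t)|\le C\rho_N+Ce^{\Lambda t}\varepsilon_N. \tag{10}$$

*Proof.* By (7), $\psi(x(t))$ solves the equation of $\hat f$ up to a residual $C\varepsilon_N$ while $x(t)$ is near $\mathcal X$. Gronwall's inequality gives
$$|\hat x(t)-x(t)|\le\|\psi-\mathrm{id}\|_\infty+e^{\Lambda t}\Big(|\hat x(0)-\psi(x(0))|+C\varepsilon_N\min(t,1)\Big). \tag{11}$$
This and Lemma 4.2 prove every claim except the bound on $E_{\rm vf}$ in item 2.

For that bound, take a common initial state in $\mathcal X$ and a constant input. The function $e=\hat x-x$ is bounded in $C^{s+1}[0,1]$. For small $t$, (11) gives $\sup_{[0,t]}|e|\le C(\rho_N+\varepsilon_Nt)$. Polynomial interpolation on $[0,t]$ yields
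$$|\dot e(0)|\le C(\rho_N/t+\varepsilon_N+t^s).$$
Take $t=\rho_N^{1/(s+1)}$. ∎

*Remark.* The local solution operators of $\hat f$ compose exactly. Hence (10) holds for recursive prediction on every time partition. The exponential factor multiplies only $\varepsilon_N$.

## 5. Lower Bounds

The lemmas in this section do not use (A3). Choose a ball $B_1\subset\operatorname{int}\mathcal X$ that avoids $x_\star$, a value $u_1\in\operatorname{int}\mathcal U$, and a unit vector $n$ with $\langle n,f_0(x,u_1)\rangle\ge c$ on $B_1$. Let $B_2$ be the concentric ball of half the radius. Fix $t_0\le1/(4\Lambda)$ so small that, up to time $t_0$, trajectories from $B_1$ stay in $\mathcal X$ and no trajectory moves farther than the radius of $B_2$.

Let $\operatorname{dist}(f,f')$ be the largest difference between the responses of $f$ and $f'$ up to time $t_0$, over common inputs and common initial states in $B_1$. Any predictor has operator error at least $\operatorname{dist}(f,f')/2$ for one of the two systems. The operator lower bounds below therefore also apply to predictors that do not come from a vector field, including DeepONets.

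We use one elementary estimate twice. If $e(0)=0$ and $|\dot e-a(t)n|\le\Lambda|e|+b$ with $a\ge0$, then $\sup_{[0,t_0]}|e|\le\frac43(\int_0^{t_0}a+bt_0)$, and so
$$|e(t_0)|\ge\tfrac12\int_0^{t_0}a\,dt-2bt_0. \tag{12}$$
Below, $\varphi$ denotes a smooth function with values in $[0,1]$, supported in the unit ball and equal to one near $0$. The constant $\kappa>0$ is small enough that all constructed fields belong to $\mathcal C$.

**Lemma 5.1.** In both settings, with $H\le N$, each of the three risks is at least $c(N\log N)^{-s/(d+p)}$.

*Proof.* Let $\varphi_1$ be smooth, even and supported in the unit ball of $\mathbb R^p$, with $|\varphi_1|\le1$, $\varphi_1(0)=1$ and $\int\varphi_1=0$. Pack $B_2$ and $\mathcal U$ with disjoint balls of radius $\delta$, centered at $x_i$ and $u_j$. Put
$$f_\omega=f_0+\kappa\delta^sq_\omega n,\qquad q_\omega(x,u)=\sum_{i,j}\omega_{ij}\,\varphi\Big(\frac{x-x_i}\delta\Big)\varphi_1\Big(\frac{u-u_j}\delta\Big),$$
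where $\omega\in\{0,1\}^M$ and $M\asymp\delta^{-d-p}$. We claim that a fixed estimate has error below $c\delta^s$ for at most $2^{M/2}$ values of $\omega$.

*Vector field.* For $E_{\rm vf}$ there is at most one such value.

*Conjugacy.* If $E_{\rm conj}<c\delta^s$, then $f_\omega(x_i,\cdot)$ is within $2c\delta^s$ of $A_i\hat f(y_i,\cdot)$, where $y_i=\psi(x_i)$ and $A_i=D\psi(x_i)^{-1}$ range over bounded sets. Since $\hat f$ is bounded and Lipschitz, rounding all $(y_i,A_i)$ to precision $c\delta^s$ determines $\omega$. There are at most $\exp(C\delta^{-d}\log(1/\delta))\le2^{M/2}$ rounded lists.

*Solution operator.* Suppose $\omega,\omega'$ differ in at least $M/10$ places, and put $q=q_\omega-q_{\omega'}$. Let $du$ be the uniform probability measure on $\mathcal U$, and let $\bar x$ be a trajectory of $\int f_0(\cdot,u)\,du$ starting in $B_1$. Apply the relaxed input $(1+q(\bar x(t),u))\,du$ to both systems from $\bar x(0)$.

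The moments of $\varphi_1$ of orders zero and one vanish, so $\int q(\bar x,u)f_0(x,u)\,du=O(\delta^2)$. Since $s\ge2$, both responses stay within $C\delta^2$ of $\bar x$. Their difference therefore satisfies (12) with
$$a(t)=\kappa\delta^s\int q(\bar x(t),u)^2\,du,\qquad b=C\delta^{s+1}.$$
At each time $t\le t_0$, the averaged flow from $B_1$ covers $B_2$ and has a bounded Jacobian. Also $\iint q^2\ge c$. Averaging over $\bar x(0)$ gives an initial state with $\int a\ge c\delta^s$.

Relaxed trajectories are uniform limits of ordinary ones (Warga, 1972). Applying this to the product of the two systems gives $\operatorname{dist}(f_\omega,f_{\omega'})\ge c\delta^s$. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ points, which proves the claim.

Now let $\omega$ be uniform. Every measured state has norm at most $CN$. By the chain rule and the Gaussian entropy bound, the mutual information $I$ between $\omega$ and the data is at most $CN\log N$. Fano's inequality for lists of size $2^{M/2}$ bounds the probability of error below $c\delta^s$ by $(I+\log2)/(\frac M2\log2)$. This is at most $1/2$ when $\delta$ is a small multiple of $(N\log N)^{-1/(d+p)}$. ∎

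The next lemma shows that no input can amplify a change of coordinates. Schötz and Siebel (2024) use conjugate flows in a different way, to construct aliasing at equally spaced times.

**Lemma 5.2.** $R^{\rm one}_{\rm op}(N)\ge c\rho_N$ and $R^{\rm one}_{\rm vf}(N)\ge c\rho_N^{s/(s+1)}$.

*Proof.* Pack $B_2$ with $M\asymp\delta^{-d}$ disjoint balls $B(x_j,\delta)$. For $\omega\in\{0,1\}^M$, put
$$\psi_\omega=\mathrm{id}+\sum_j\omega_j\phi_j,\qquad \phi_j(x)=\kappa\delta^s\langle n,x-x_j\rangle\,\varphi\Big(\frac{x-x_j}\delta\Big)n.$$
Define $f_\omega$ by $f_\omega(\psi_\omega(x),u)=D\psi_\omega(x)f_0(x,u)$. Since $\|\psi_\omega-\mathrm{id}\|_{C^{s+1}}\le C\kappa$, we have $f_\omega\in\mathcal C$.

If $\omega_j\ne\omega'_j$, the two fields differ by at least $c\delta^s$ at $(x_j,u_1)$. Their responses from $x_j$ to the input $u_1$ differ by at least $c\delta^{s+1}$ at a time of order $\delta$. An estimate with less than half of either error therefore identifies all of $\omega$.

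Let $x^0$ be the nominal response from $x_\star$ to the learner's input. Since $\psi_\omega(x_\star)=x_\star$, the true response is $\psi_\omega(x^0(t))$ for all time. Let $\mathbb P_\omega$ be the law of the data, and let $\omega^j$ be $\omega$ with bit $j$ changed. The chain rule and the disjoint supports give
$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})=\frac1{2\sigma^2}\,\mathbb E_\omega\sum_{i\le N}\sum_j|\phi_j(x^0(t_i))|^2\le CN\delta^{2s+2}.$$

We conclude by the convexity argument of Gerchinovitz et al. (2020). For a decoder $\hat\omega$, let $\bar a$ and $\bar b$ be the averages over $(\omega,j)$ of $\mathbb P_\omega(\hat\omega=\omega)$ and $\mathbb P_{\omega^j}(\hat\omega=\omega)$. Under a fixed law, the events that $\hat\omega$ equals the different neighbors of the truth are disjoint. Hence $\bar b\le1/M$. Data processing and convexity of the binary relative entropy $\mathrm{kl}$ give
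$$\bar a\log M-\log2\le\mathrm{kl}(\bar a,\bar b)\le CN\delta^{2s+2+d}.$$
If $\delta$ is a small multiple of $(\log N/N)^{1/(2s+2+d)}$, then $\bar a\le1/2$. ∎

**Lemma 5.3.** For every $H\ge1$,
$$R^{\rm re}_{\rm op}(N,H)\ge c\,(Ne^{2\Lambda H})^{-s/(2s+d+p-1)}. \tag{13}$$
Suppose also that all $f\in\mathcal C$ leave a common set containing $\mathcal X$ invariant and satisfy $\langle f(x,u)-f(y,u),x-y\rangle\le-c|x-y|^2$ on it. Then $R^{\rm one}_{\rm op}(N)\ge cN^{-s/(2s+d+p-1)}$.

*Proof.* Near the center of $B_2$ and the value $u_1$, straighten the field $(f_0,0)$ on $\mathbb R^{d+p}$. This gives smooth coordinates $(\tau,z)$, where $\tau\in[0,t_0]$ is the time along the flow and $z$ lies in a cube of dimension $d+p-1$. Decrease $t_0$ if necessary.

Fix a nonzero smooth bump $\varphi_2\ge0$ in $(0,t_0)$. Choose $M\asymp\delta^{-(d+p-1)}$ functions
$$q_j=\kappa\delta^s\varphi_2(\tau)\,\varphi\big((z-z_j)/\delta\big)$$
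with disjoint supports, and put $f_j=f_0+q_jn$. Applying (12) along the nominal trajectory $z=z_j$ gives $\operatorname{dist}(f_j,f_0)\ge c\delta^s$.

For any experiment, the responses $x^j$ and $x^0$ satisfy
$$|x^j(t)-x^0(t)|\le\int_0^te^{\Lambda(t-t')}q_j(x^0(t'),u(t'))\,dt'.$$
The sum of these distances over $j$ is at most $Ce^{\Lambda H}\delta^s$. Consequently $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le CNe^{2\Lambda H}\delta^{2s}$, and some term is at most $CNe^{2\Lambda H}\delta^{2s+d+p-1}$. Choose $\delta$ to make this a small constant. The two-point bound (Tsybakov, 2009, Chapter 2) proves (13).

In the contracting case, the exponential in the integral is replaced by $e^{-c(t-t')}$. The same argument then works for every duration. ∎

These bounds and Theorem 4.3 determine the minimax rates.

**Theorem 5.4 (Main theorem).** Assume (A1)–(A3), let $s>\max(d-1,1+d/p)$ be an integer, and let $\eta$ be small. Put $\underline\varepsilon_N=(N\log N)^{-s/(d+p)}$. For large $N$:

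1. With restarts and $C\log N\le H\le N$, each of the three risks lies between $c\underline\varepsilon_N$ and $C\varepsilon_N$. An operator risk of order $\varepsilon_N$ requires $H\ge c\log N$.
2. On one trajectory,
$$\begin{aligned}
c\,\underline\varepsilon_N&\le R^{\rm one}_{\rm conj}(N)\le C\varepsilon_N,\\
c\,(\rho_N+\underline\varepsilon_N)&\le R^{\rm one}_{\rm op}(N)\le C(\rho_N+\varepsilon_N),\\
c\,\big(\rho_N^{s/(s+1)}+\underline\varepsilon_N\big)&\le R^{\rm one}_{\rm vf}(N)\le C\big(\rho_N^{s/(s+1)}+\varepsilon_N\big).
\end{aligned}$$
In particular, if $2s\ge d+p$, then
$$R^{\rm one}_{\rm op}(N)\asymp\Big(\frac{\log N}N\Big)^{\frac{s+1}{2s+2+d}},\qquad R^{\rm one}_{\rm vf}(N)\asymp\Big(\frac{\log N}N\Big)^{\frac s{2s+2+d}}.$$
3. For fixed $H$, the ratio $R^{\rm re}_{\rm op}(N,H)/R^{\rm one}_{\rm op}(N)$ grows at least as a positive power of $N$.

*Proof.* The errors are bounded on $\mathcal C$, so the exceptional event in Theorem 4.3 contributes $O(N^{-s})$ to each risk. This proves the upper bounds. Lemmas 5.1 and 5.2 give the lower bounds. If $2s\ge d+p$, then $\varepsilon_N=o(\rho_N)$. The remaining claims follow from (13) and
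$$\frac s{2s+d+p-1}<\min\Big\{\frac{s+1}{2s+2+d},\ \frac s{d+p}\Big\}.\qquad∎$$

## 6. The Pendulum Swing-Up System

Lin et al. (2022) test their method on
$$\tfrac13\ddot\phi+\tfrac g2\sin\phi=u-0.01\dot\phi,\qquad|u|\le2,\qquad\mathcal X=[-\pi,\pi]\times[-8,8],$$
where $g\approx9.8$. Rescale the input and cut the field off smoothly for $|\dot\phi|\ge100$. We check the assumptions with $x_\star=(0,0)$.

*Stability.* For $u=0$, the origin is a stable focus with controllable linearization. This is (A1).

*Controllability.* With $u=0$, the energy decreases and every trajectory from $\mathcal X$ converges to an equilibrium $(j\pi,0)$. Each equilibrium is linearly controllable, so a small input reaches it exactly. From an upright equilibrium, a small displacement to either side leads to the adjacent hanging equilibrium.

All these motions can be made with $|u|\le1$ and $|\dot\phi|\le12$. Their time reversals use the inputs $u(-t)-0.02\dot\phi(-t)$, which are admissible. Thus all the equilibria are mutually reachable. Since $\mathcal X$ is symmetric under $\dot\phi\mapsto-\dot\phi$, (A2) follows.

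*Stretching.* The vectors whose images under all loop matrices form a bounded set make up a subspace, invariant under these matrices. It is proper, because a loop may wait arbitrarily long at the upright saddle. It is not a line, because waiting at the focus preserves no line. It is therefore zero, which gives (A3).

Theorem 5.4 thus applies near this model for every integer $s\ge4$. For $s=4$, no method based on experiments of bounded duration has worst-case operator error below order $N^{-2/5}$. Restarted experiments of duration $O(\log N)$ attain $N^{-4/3}$ up to logarithms. One trajectory attains $(\log N/N)^{5/12}$ for the operator, and $N^{-4/3}$ up to logarithms modulo coordinates.

## 7. Discussion

The results separate two kinds of information. Which programs lead to the same state is a property of the dynamics alone, and instability lets us test it precisely. Where that state lies in the sensor's coordinates must be found by averaging, unless exact restarts reveal it. The second task concerns a function of the state only, which explains why $p$ is absent from $\rho_N$.

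Assumption (A3) cannot simply be dropped. The system $\dot x=-x+u$, cut off far from the origin, satisfies (A1) and (A2) on $[-\frac12,\frac12]$. Lemma 5.3 shows that the single-trajectory operator rate of Theorem 5.4 fails near it.

The results also have clear limits. They rely on exactly repeatable inputs and the absence of process noise, since the scheme would amplify a disturbance along with the signal. They require a nominal model of fixed accuracy and allow arbitrarily close measurement times. The logarithmic exponent $K$ depends on the problem and may be large, and we make no claim about computational efficiency or neural network training. We leave open the rates under process noise, for passively observed inputs, and when (2) fails.

## 8. Conclusion

We determined local minimax rates for learning smooth deterministic control systems that can be steered, brought to rest, and made to stretch perturbations. With exact restarts, measurement noise costs only logarithmic factors relative to interpolation from exact values of the field. On one trajectory, its only further cost is the estimation of a change of coordinates. For predictions from rest within the learned region, that part of the error does not accumulate.
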